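# The Price of Tuning-Free Matrix Recovery: Square Root Principal Component Pursuit Amplifies Noise by $n^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Square root principal component pursuit ($\sqrt{\text{PCP}}$) splits a noisy $n\times n$ matrix into low-rank and sparse parts without being told the noise level. Its known error bound is of order $n$ times the Frobenius norm of the noise, whereas simulations show no dimension factor. We prove that the worst-case factor is $n^{1/4+o(1)}$ for incoherent signals whose rank, and number of outliers per row and column, are at most a small multiple of $\sqrt n$. The lower bound comes from a single noise matrix that works at every amplitude, even when the signal is zero. It persists for every fixed choice of parameters that retains the usual range of exact recovery. At bounded rank and coherence, stable PCP tuned to the noise level recovers the low-rank part with no dimension factor. The square root formulation therefore pays a polynomial price for being tuning-free.

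## 1 Introduction

Background subtraction in video, shadow removal in face images and many other tasks lead to the observation model

$$D=\underset{\text{low-rank}}{L_0}+\underset{\text{sparse}}{S_0}+\underset{\text{noise}}{Z_0}.\tag{1.1}$$

When $Z_0=0$, a convex program with a universal parameter separates $L_0$ from $S_0$ [2]. Its noise-aware version, stable PCP [4], has a second parameter that must be matched to the size of $Z_0$.

Zhang, Yan and Wright [1] removed this requirement by borrowing the unsquared loss of the square root Lasso [5]. They proved that their program, $\sqrt{\text{PCP}}$, has error at most $560\sqrt{n_1n_2}\|Z_0\|_F$ on $n_1\times n_2$ matrices. This has the same order as the bound of [4] for stable PCP. In their simulations the two methods behave alike and the dimension factor is absent, and they pose its improvement as an open direction.

This raises two questions. How far can the dimension factor be reduced? And is anything lost by not knowing the noise level?

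We show that, for moderate rank and sparsity, the factor can be reduced to $\min(n_1,n_2)^{1/4}$ and that this exponent cannot be lowered. We also show that a tuned program avoids the factor at bounded rank and coherence. The main work is the construction of a noise matrix that can be written cheaply as low-rank plus sparse, but only with two very large parts that almost cancel.

### 1.1 Notations and Assumptions

We write $\|A\|$, $\|A\|_F$, $\|A\|_*$ for the spectral, Frobenius and nuclear norms, and $\|A\|_1$, $\|A\|_\infty$ for the entrywise norms. Row $i$ of $A$ is $A_i$, column $j$ is $A^j$, the adjoint is $A^*$, and $\circ$ is the entrywise product.

Throughout, $n_1\ge n_2$. The matrix $L_0$ has rank $r$, compact SVD $U\Sigma V^*$ and tangent space $T=\{AV^*+UB^*\}$. The support of $S_0$ is $\Omega$. The corresponding orthogonal projections are $P_T$ and $P_\Omega$. Each theorem says which of the following assumptions it uses.

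**Assumption 1.1.** For some $\nu\ge1$ and all $i,j$, we have $\|U_i\|^2\le \nu r/n_1$ and $\|V_j\|^2\le\nu r/n_2$.

**Assumption 1.2.** The set $\Omega$ is a uniformly random set of $m$ positions, and the signs of $S_0$ on $\Omega$ are independent and uniform.

### 1.2 Problem Formulation and Main Results

The program of [1] is

$$\sqrt{\text{PCP}}:\quad\min_{L,S}\ \|L\|_*+\lambda\|S\|_1+\mu\|L+S-D\|_F,\tag{1.2}$$

with $\lambda=1/\sqrt{n_1}$ and $\mu=\sqrt{n_2/2}$. We compare it with

$$\text{StablePCP}_u:\quad\min_{L,S}\ \|L\|_*+\lambda\|S\|_1+\frac{\bar\mu}{2}\|L+S-D\|_F^2.\tag{1.3}$$

Our main result is a lower bound on the error of every solution of (1.2).

**Theorem 1.1.** *There is an absolute constant $\rho_s>0$ with the following property. For every $\epsilon>0$ and all $n_1\ge n_2\ge n_0(\epsilon)$, there is a matrix $Z_\star\in\mathbb R^{n_1\times n_2}$ with $\|Z_\star\|_F=1$ for which the following holds.*

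*Suppose Assumption 1.2 holds with $0\le m\le\rho_sn_1n_2$. With probability at least $1-n_1^{-10}$, simultaneously for all $L_0$, all outlier magnitudes, all $\sigma>0$ and all $\mu\ge\sqrt{n_2/2}$, every solution of (1.2) with $\lambda=1/\sqrt{n_1}$ and $Z_0=\sigma Z_\star$ satisfies*

$$\|\hat L-L_0\|_F\ \ge\ \frac{n_2^{1/2-\epsilon}}{n_2^{1/4}+\sqrt r}\,\|Z_0\|_F.\tag{1.4}$$

For $r\le\sqrt{n_2}$ the factor in (1.4) is at least $\frac12n_2^{1/4-\epsilon}$. The noise pattern is fixed before the signal and the outliers are chosen. The next theorem shows that the exponent is sharp.

**Theorem 1.2.** *Suppose Assumption 1.1 holds with $\nu r\le\sqrt{n_2}/400$. Suppose that in each row and each column of $S_0$ the fraction of nonzero entries is at most $1/(400\sqrt{n_2})$. Then for every $Z_0$, every solution of (1.2) with $\lambda=1/\sqrt{n_1}$ and $\mu\ge\sqrt{n_2/2}$ satisfies*

$$\|\hat L-L_0\|_F+\|\hat S-S_0\|_F\le10\,n_2^{1/4}\,\|Z_0\|_F.\tag{1.5}$$

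This statement is deterministic, and its bound does not involve the larger dimension $n_1$. Under Assumption 1.2 with $m\le n_1\sqrt{n_2}/2400$, Chernoff's inequality shows that its sparsity condition fails with probability at most $2n_12^{-\sqrt{n_2}/400}$. In that range the two theorems determine the worst-case factor up to $n_2^{o(1)}$. Section 4 shows that other universal parameters do not help, while tuning (1.3) does.

The exponent has a simple heuristic explanation. Take $n_1=n_2=n$, a zero signal, and evenly spread noise with $\|Z_0\|_F=1$. Optimality gives $\|\hat L\|_*\lesssim\sqrt n$ and $\|\hat L\|_1\lesssim n$. If the nuclear norm is also spread evenly over rows and columns, then $\|\hat L\|_\infty\lesssim n^{-1/2}$, so

$$\|\hat L\|_F^2\le\|\hat L\|_\infty\|\hat L\|_1\lesssim\sqrt n.$$

The proof of Theorem 1.2 makes this precise. Theorem 1.1 shows that a minimizer can nearly reach the resulting bound.

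### 1.3 Relationship to the Literature

Convex low-rank plus sparse decomposition originates in [2, 3]. For arbitrary noise measured in Frobenius norm, the best published bound that we know for (1.2) is that of [1]. Whether its dimension factor can be removed was already asked for stable PCP in [4].

Sharper bounds are known in other settings. Hsu, Kakade and Zhang [6] treat deterministic supports with noise-dependent parameters, and use an a priori bound on the entries to pass from $\ell_1$ error to improved Frobenius error. Theorem 1.2 obtains the needed entrywise control from the optimality conditions instead. Agarwal, Negahban and Wainwright [7] impose a spikiness constraint, and Chen, Fan, Ma and Yan [8] treat random noise. Ignorance of the noise level costs only a constant in matrix completion with random noise [9] and in Gaussian compressed sensing [10].

The closest lower bound is due to Krahmer and Stöger [11], for matrix completion and blind deconvolution. They exhibit a distant feasible point whose objective is no worse than that of the truth. As their Remark 3.4 explains, this point need not be a minimizer. Tanner, Thompson and Vary [12] show that the two components can diverge under hard rank and sparsity constraints. Theorem 1.1 exhibits such cancellation in the minimizers of the convex program.

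Our construction uses analytic families in the manner of Calderón's interpolation method [13], together with tensor powers. In interpolation language, it shows that near-minimizers of a $K$-functional can be unstable in a third norm, the type of question studied in [14]. The idea of working in high dimension with Gaussians and a strip was suggested by OpenAI's determination of the Fourier sign uncertainty radius, described in [15]. We use no result from that work. The alignment inequality in Lemma 2.3 is from [16, 17], and the proof of Theorem 4.2 uses a least-squares dual certificate in the style of [2, 6].

## 2 Analysis

Define

$$N(Z)=\min\big\{\|L\|_*+n_1^{-1/2}\|S\|_1:\ L+S=Z\big\}.$$

For any matrix $Y$,

$$|\langle Y,Z\rangle|\le N(Z)\max\big(\|Y\|,\sqrt{n_1}\|Y\|_\infty\big).\tag{2.1}$$

The proofs, which are in the appendices, rest on three ingredients:

- a noise matrix with small $N$ that is detected by an almost feasible dual matrix (Proposition 2.1);
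- the fact that this dual matrix survives the removal of the outlier positions (Lemma 2.2);
- a factorization that localizes the optimality conditions to single rows and columns (Lemma 2.3).

The first two give Theorem 1.1, and the third gives Theorem 1.2.

**Proposition 2.1.** *For every $\epsilon\in(0,1/4]$ there is $\eta\in(0,\epsilon)$ such that, whenever $n_1\ge n_2$ and $n_2$ is large enough, there are real $n_1\times n_2$ matrices $Z_\star,Y,E$ with $\|Z_\star\|_F=1$,*

$$\|Y\|_\infty\le n_1^{-1/2},\qquad\|Y-E\|\le\log n_2,\qquad\|E\|_F\le n_2^{1/4+\epsilon},$$

*and such that $a=\langle Y,Z_\star\rangle$ satisfies*

$$a\ge n_2^{1/2-\epsilon},\qquad N(Z_\star)\le n_2^{-3\eta}a.$$

To see how this is used, take an optimal decomposition $Z_\star=L+S$ and write

$$a=\langle Y-E,L\rangle+\langle Y,S\rangle+\langle E,L\rangle.$$

The first two terms total at most $N(Z_\star)\log n_2=o(a)$. Hence $\|L\|_F\gtrsim a/\|E\|_F\ge n_2^{1/4-2\epsilon}$.

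For the second ingredient, put $\rho=m/(n_1n_2)$. Let $\Gamma$ be the matrix equal to $-1$ on $\Omega$ and to $\rho/(1-\rho)$ elsewhere, so that $Y+\Gamma\circ Y=(1-\rho)^{-1}P_{\Omega^c}Y$.

**Lemma 2.2.** *Fix $Y$ with $\|Y\|_\infty\le n_1^{-1/2}$. Under Assumption 1.2 with $\rho\le\rho_s$ and $n_1$ large, with probability at least $1-n_1^{-10}$,*

$$\|\operatorname{sign}(S_0)\|\le\sqrt{n_1}/4,\qquad\|\Gamma\circ Y\|\le1.$$

The last ingredient requires no assumption on the singular values of $L_0$.

**Lemma 2.3.** *Let $\hat L$ be any matrix, let $\hat Y\in\partial\|\hat L\|_*$, and put $H=\hat L-L_0$. There are matrices $A,B,F,G$ with $\|A\|_F+\|B\|_F\le\frac52\|H\|_F$ such that*

$$\begin{aligned}H&=FG^*+AV^*+UB^*,\\ H\hat Y^*&=FF^*+AU^*+U(\hat YB)^*,\\ H^*\hat Y&=GG^*+BV^*+V(\hat Y^*A)^*.\end{aligned}$$

## 3 Constructing the Noise with Complex Gaussians

We build kernels on $\mathbb R^d\times\mathbb R^d$, with $d$ even, and then sample them. For $\operatorname{Re}w>0$ let

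$$g_w(u)=w^{-d/2}e^{-\pi|u|^2/w},\qquad u\in\mathbb R^d.$$

Its Fourier transform is $e^{-\pi w|\xi|^2}$. We use the standard identities

$$\int g_w=1,\qquad g_w*g_{w'}=g_{w+w'},\qquad\int g_wg_{w'}=(w+w')^{-d/2},$$

$$\|g_w\|_{L^1}=\Big(\frac{|w|}{\operatorname{Re}w}\Big)^{d/2},\qquad\|g_w\|_{L^2}^2=(2\operatorname{Re}w)^{-d/2}.\tag{3.1}$$

Fix the absolute constants $\gamma=3e^{2\pi}$ and $C_0=2e^{\gamma+1}$. Let $\ell\ge C_0^4$ be a parameter, and put $\omega=e^{-\pi(\ell-1)}$.

The noise kernel is the central member $\Phi_\ell$ of the family

$$\Phi_z(x,y)=2^de^{2\pi ix\cdot y}\,g_{z+i/2}(x-y)\,g_{2\ell-z-i/2}(x+y),\tag{3.2}$$

defined on the rectangle $1\le\operatorname{Re}z\le2\ell-1$, $|\operatorname{Im}z|\le\frac12$. By (3.1), $\|\Phi_\ell\|_{L^2}^2=\ell^{-d}$.

Call $f(x)f'(y)$ a *unit product* if $\|f\|_{L^2}=\|f'\|_{L^2}=1$. On the lower edge of the rectangle, $\Phi_z$ has $L^1$ norm one. On the upper edge it is an average of unit products. Cauchy's formula then gives a cheap decomposition of $\Phi_\ell$.

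**Lemma 3.1.** *We have $\Phi_\ell=\Phi^L+\Phi^S$, where $\Phi^L$ is an integral of unit products against a complex measure of total variation $c_L$, and*

$$c_L+\|\Phi^S\|_{L^1}\le2\ell\,e^{2\omega d}.$$

A second analytic family gives the dual kernels.

**Lemma 3.2.** *There are bounded continuous kernels $\Psi^-,\Psi^+$ such that:*

1. *$|\Psi^-|\le1$ everywhere, and $\Psi^+$ has operator norm at most $1$ on $L^2(\mathbb R^d)$;*
2. *$(\Psi^--\Psi^+)(x,y)=e^{-2\pi ix\cdot y}k(x-y)$, where $\|k\|_{L^2}\le C_0^d$ and $\|k\|_{L^\infty}\le C_0^d$;*
3. *$\operatorname{Re}\iint\Psi^-\Phi_\ell\ge(\ell+2)^{-2}e^{3\omega d}-1$.*

Two features matter. The exponent $3\omega d$ exceeds the exponent $2\omega d$ of Lemma 3.1, and $C_0$ does not depend on $\ell$.

For given $n$ and $\epsilon$, the noise matrix is obtained as follows.

1. Set $\ell=C_0^{2/\epsilon}$, and let $d$ be the largest even integer with $(18\ell)^d\le n$.
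2. Draw $x_1,\dots,x_n,y_1,\dots,y_n$ independently and uniformly from the centered ball $\mathcal B\subset\mathbb R^d$ of volume $\sqrt n$.
3. Take the real or the imaginary part of $\big(\Phi_\ell(x_i,y_j)\big)_{i,j}$ and normalize it.

Appendix C shows that, with positive probability, one of the two choices in step 3 satisfies Proposition 2.1.

## 4 Other Choices of the Parameters

One might hope to avoid (1.4) through a different universal choice of $(\lambda,\mu)$. This is impossible without giving up much of the range of exact recovery.

**Theorem 4.1.** *For every $\epsilon>0$ there is $\eta>0$ such that the following holds for $n_1\ge n_2\ge n_0(\epsilon)$. Suppose that (1.2) with parameters $(\lambda,\mu)$ exactly recovers, from noiseless data, at least one pair with rank at least $n_2^{1-\eta}$ and at least $n_1n_2^{1-\eta}$ outliers. Then (1.4) holds for these parameters with $S_0=0$, every $L_0$ and every $Z_0=\sigma Z_\star$.*

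For square matrices, the guarantee of [1] covers rank $n/\operatorname{polylog}(n)$ with a constant fraction of outliers. Any parameters that retain this guarantee therefore satisfy the hypothesis.

The situation changes once the noise level is known.

**Theorem 4.2.** *Let $n_1=n_2=n$ be large. Suppose Assumptions 1.1 and 1.2 hold with $r\ge1$, $\nu r\le n^{1/5}$ and $m\le\rho_sn^2$. Suppose that $\delta>0$, and the magnitude that an outlier would have at each position, are fixed before the support and signs are drawn. With probability at least $1-n^{-10}$, for every $Z_0$ with $\|Z_0\|_F\le\delta$, every solution of (1.3) with $\lambda=1/\sqrt n$ and $\bar\mu=1/\delta$ satisfies*

$$\|\hat L-L_0\|_F\le34\sqrt\nu\,r^{3/2}\,\delta.$$

The matrix $D-\hat L$ then estimates $S_0$ with at most $\delta$ more error. For bounded $\nu r$ and the same data $L_0+S_0+\sigma Z_\star$, the error in $\hat L$ is thus $O(\sigma)$ for the tuned program and at least $n^{1/4-o(1)}\sigma$ for $\sqrt{\text{PCP}}$.

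## 5 Conclusion

The factor $\sqrt{n_1n_2}$ in the guarantee for $\sqrt{\text{PCP}}$ can be replaced by $n_2^{1/4}$ in the range of Theorem 1.2, and by no smaller power. At bounded rank and coherence, a program that is told the noise level avoids this factor.

The lower bound is asymptotic. Our $n_0(\epsilon)$ is far too large for simulation, and the noise is highly structured, so there is no conflict with the experiments of [1]. Theorem 1.1 also applies at larger rank and with a constant fraction of outliers, but we do not claim that it is sharp there.

## References

[1] J. Zhang, J. Yan, J. Wright. Square root principal component pursuit: tuning-free noisy robust matrix recovery. *NeurIPS*, 2021. arXiv:2106.09211.

[2] E. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[3] V. Chandrasekaran, S. Sanghavi, P. Parrilo, A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.*, 2011.

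[4] Z. Zhou, X. Li, J. Wright, E. Candès, Y. Ma. Stable principal component pursuit. *ISIT*, 2010. arXiv:1001.2363.

[5] A. Belloni, V. Chernozhukov, L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 2011.

[6] D. Hsu, S. Kakade, T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inform. Theory*, 2011. arXiv:1011.1518.

[7] A. Agarwal, S. Negahban, M. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. *Ann. Statist.*, 2012.

[8] Y. Chen, J. Fan, C. Ma, Y. Yan. Bridging convex and nonconvex optimization in robust PCA: noise, outliers, and missing data. *Ann. Statist.*, 2021.

[9] Y. Yang, C. Ma. Optimal tuning-free convex relaxation for noisy matrix completion. arXiv:2207.05802.

[10] P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.*, 2010.

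[11] F. Krahmer, D. Stöger. On the convex geometry of blind deconvolution and matrix completion. *Comm. Pure Appl. Math.*, 2021. arXiv:1902.11156.

[12] J. Tanner, A. Thompson, S. Vary. Matrix rigidity and the ill-posedness of robust PCA and matrix completion. *SIAM J. Math. Data Sci.*, 2019.

[13] A. Calderón. Intermediate spaces and interpolation, the complex method. *Studia Math.*, 1964.

[14] S. Kislyakov, N. Kruglyak. *Extremal Problems in Interpolation Theory, Whitney–Besicovitch Coverings, and Singular Integrals*. Birkhäuser, 2013.

[15] A. Salmon. The half-rate linear programming bound for binary codes is $\frac12-\frac1\pi$. arXiv:2609.03736.

[16] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.

[17] R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. *ICML*, 2017.

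[18] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

[19] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.*, 1999.

[20] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

## A Proof of Lemma 2.2 and Theorems 1.1 and 4.1

For a solution of (1.2), write

$$H=\hat L-L_0,\qquad K=\hat S-S_0,\qquad R=D-\hat L-\hat S,$$

so that $H+K+R=Z_0$. The optimality conditions provide a multiplier

$$\hat Y\in\partial\|\hat L\|_*\cap\lambda\,\partial\|\hat S\|_1,\qquad\|\hat Y\|_F\le\mu.\tag{A.1}$$

**Proof of Lemma 2.2.** We use the following consequence of [18, Corollary 3.12 and Remark 3.13]. Let $X$ be $n\times n$, $n\ge2$, with independent centered entries of modulus at most $1$ and variance at most $v$. Then, for an absolute constant $C$,

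$$\mathbb P\big[\|X\|>C(\sqrt{vn}+\sqrt{\log n})\big]\le n^{-14}.\tag{A.2}$$

First consider the Bernoulli model, in which each position lies in $\Omega$ independently with probability $\rho$. After padding with zeros, (A.2) applies to $\operatorname{sign}(S_0)$ and to $\sqrt{n_1}\,\Gamma\circ Y$, with $n=n_1$ and $v=2\rho$. For a small enough $\rho_s\le1/25$, both claimed bounds hold except with probability $2n_1^{-14}$.

Conditioning on $|\Omega|=m$ gives Assumption 1.2. Since $m$ is the mode of $|\Omega|$, this event has probability at least $1/(n_1n_2+1)$. Failure probabilities therefore grow by a factor of at most $n_1n_2+1$. ∎

**Proof of Theorem 1.1.** We may assume $\epsilon\le1/4$. Apply Proposition 2.1 with $\epsilon'=\epsilon/3$, and work on the event of Lemma 2.2. This event depends only on the sign pattern of $S_0$, so by homogeneity we may take $\sigma=1$. Write $N=N(Z_\star)$.

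*Step 1: the error has small cost.* Adding an optimal decomposition of $Z_\star$ to $(L_0,S_0)$ gives a competitor with zero residual. Hence

$$\|\hat L\|_*+\lambda\|\hat S\|_1+\mu\|R\|_F\le\|L_0\|_*+\lambda\|S_0\|_1+N.\tag{A.3}$$

We have $\|L_0+P_{T^\perp}H\|_*=\|L_0\|_*+\|P_{T^\perp}H\|_*$, and $P_TH$ has rank at most $2r$. Therefore

$$\|\hat L\|_*-\|L_0\|_*\ge\|H\|_*-2\|P_TH\|_*\ge\|H\|_*-3\sqrt r\,\|H\|_F.\tag{A.4}$$

Let $Y_0=\lambda\operatorname{sign}(S_0)$. Then $\|Y_0\|\le1/4$ and $\|Y_0\|_F=\sqrt{\rho n_2}\le\mu/2$. Using $K=Z_\star-H-R$ and (2.1),

$$\begin{aligned}\lambda\|\hat S\|_1-\lambda\|S_0\|_1&\ge\lambda\|P_{\Omega^c}K\|_1+\langle Y_0,K\rangle\\&\ge\lambda\|P_{\Omega^c}K\|_1-N-\tfrac14\|H\|_*-\tfrac\mu2\|R\|_F.\end{aligned}$$

Together with (A.3) and (A.4), this gives

$$J:=\|H\|_*+\lambda\|P_{\Omega^c}K\|_1+\mu\|R\|_F\le4N+6\sqrt r\,\|H\|_F.$$

*Step 2: the dual matrix detects the error.* The matrix $\tilde Y=Y+\Gamma\circ Y$ vanishes on $\Omega$ and satisfies

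$$\|\tilde Y\|_\infty\le2\lambda,\qquad\|\tilde Y\|_F\le3\mu,\qquad\|\tilde Y-E\|\le1+\log n_2.$$

By (2.1), $\langle\tilde Y,Z_\star\rangle\ge a-N$. On the other hand,

$$\begin{aligned}\langle\tilde Y,Z_\star\rangle&=\langle\tilde Y-E,H\rangle+\langle\tilde Y,K\rangle+\langle\tilde Y,R\rangle+\langle E,H\rangle\\&\le2J\log n_2+\|E\|_F\|H\|_F.\end{aligned}$$

It follows that

$$a\le9N\log n_2+\big(12\sqrt r\log n_2+n_2^{1/4+\epsilon'}\big)\|H\|_F.$$

For large $n_2$, the first term is at most $a/2$ and the bracket is at most $n_2^{\epsilon'}(\sqrt r+n_2^{1/4})$. Since $a\ge n_2^{1/2-\epsilon'}$, we obtain (1.4). ∎

**Proof of Theorem 4.1.** Use the same $\epsilon'$, and take $\eta$ from Proposition 2.1. Suppose a pair with rank $r_1$ and $m_1$ outliers is recovered exactly. Its multiplier (A.1) has at least $r_1$ singular values equal to one and at least $m_1$ entries of modulus $\lambda$. Thus

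$$\max(\sqrt{r_1},\lambda\sqrt{m_1})\le\|\hat Y\|_F\le\min(\mu,\sqrt{n_2},\lambda\sqrt{n_1n_2}).$$

The hypothesis therefore implies $n_2^{-\eta}\le\lambda\sqrt{n_1}\le n_2^\eta$ and $\mu\ge n_2^{1/2-\eta}$.

Now take $S_0=0$ and $\sigma=1$. Inequality (A.3) holds with $n_2^\eta N$ in place of $N$, so (A.4) gives $J\le n_2^\eta N+3\sqrt r\|H\|_F$. Testing against $Y$ gives, for large $n_2$,

$$a\le n_2^\eta J+\|E\|_F\|H\|_F\le n_2^{-\eta}a+\big(3n_2^\eta\sqrt r+n_2^{1/4+\epsilon'}\big)\|H\|_F.$$

Since $\eta<\epsilon'$, we conclude as before. ∎

## B Proof of Lemma 2.3 and Theorem 1.2

**Proof of Lemma 2.3.** Let $P_0=U\Sigma^{1/2}$ and $Q_0=V\Sigma^{1/2}$, padded with zeros to have $n_2$ columns. Define $P,Q$ in the same way from the SVD of $\hat L$. Stack them as $W_0=\binom{P_0}{Q_0}$ and $W=\binom PQ$.

Multiplying $W$ on the right by an orthogonal matrix, we may assume that $W_0^*W$ is symmetric positive semidefinite. We still have

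$$\hat L=PQ^*,\qquad\hat YQ=P,\qquad\hat Y^*P=Q.$$

Put $F=P-P_0$, $G=Q-Q_0$, $A=FP_0^*U$ and $B=GQ_0^*V$. Then

$$FP_0^*=AU^*,\quad FQ_0^*=AV^*,\quad GP_0^*=BU^*,\quad GQ_0^*=BV^*.$$

The three identities follow from $H=FQ^*+UB^*=PG^*+AV^*$.

It remains to bound $A$ and $B$. Let $\Delta=W-W_0$ and $X=WW^*-W_0W_0^*$. Since $\langle\hat L,L_0\rangle=\langle P_0^*P,Q_0^*Q\rangle$, expanding the four blocks of $X$ gives

$$\|X\|_F^2=4\|H\|_F^2-2\|P_0^*P-Q_0^*Q\|_F^2\le4\|H\|_F^2.$$

The matrices $C_1=\Delta^*W_0$ and $C_2=\Delta^*W$ are symmetric, and $s=\langle\Delta^*\Delta,W_0^*W\rangle\ge0$. Expanding $X=\Delta W_0^*+W\Delta^*$ gives

$$\|X\|_F^2=2s+\|C_1\|_F^2+\|C_2\|_F^2.$$

Also $W_0^*W_0=W_0^*W-C_1$ and $\Delta^*\Delta=C_2-C_1$, so

$$\|\Delta W_0^*\|_F^2=s+\|C_1\|_F^2-\langle C_1,C_2\rangle\le\tfrac32\|X\|_F^2.$$

The left side equals $2\|A\|_F^2+2\|B\|_F^2$. Hence $\|A\|_F+\|B\|_F\le\sqrt6\,\|H\|_F\le\frac52\|H\|_F$. ∎

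**Proof of Theorem 1.2.** Set $\tau=n_2^{-1/4}/20$. Then $\nu r\le\tau^2n_2$, and each row and column of $S_0$ has at most a fraction $\tau^2$ of nonzero entries. Put

$$X=H+K,\qquad e=\|H\|_F+\|K\|_F,\qquad\xi=2\|Z_0\|_F+4\tau e.$$

*Step 1: the sum of the errors.* Comparing the objective with its value at $(L_0,S_0)$ gives

$$\mu\|R\|_F\le\mu\|Z_0\|_F+\sqrt r\,\|H\|_F+\lambda\|P_\Omega K\|_1\le\mu\|Z_0\|_F+\tau\sqrt{n_2}\,e.$$

Since $X=Z_0-R$, we get $\|X\|_F\le2\|Z_0\|_F+\sqrt2\,\tau e\le\xi$.

*Step 2: rows and columns.* Apply Lemma 2.3 with the multiplier (A.1). Off $\Omega$ we have $\hat Y_{ij}K_{ij}=\lambda|K_{ij}|$, and on $\Omega$ we have $\hat Y_{ij}K_{ij}\ge-\lambda|K_{ij}|$. Using also $\|U_i\|\le\lambda\tau\sqrt{n_2}$, we find

$$\begin{aligned}(K\hat Y^*)_{ii}&\ge\lambda\|K_i\|_1-2\lambda\tau\sqrt{n_2}\,\|K_i\|,\\(H\hat Y^*)_{ii}&\ge\|F_i\|^2-\lambda\tau\sqrt{n_2}\,\|(A+\hat YB)_i\|,\\(X\hat Y^*)_{ii}&\le\lambda\sqrt{n_2}\,\|X_i\|.\end{aligned}$$

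Combine these, and argue in the same way for columns, where $\lambda\sqrt{n_1}=1$ and $\|V_j\|\le\tau$. This gives

$$\|F_i\|^2+\lambda\|K_i\|_1\le\lambda\sqrt{n_2}\,u_i,\qquad\|G_j\|^2+\lambda\|K^j\|_1\le v_j,\tag{B.1}$$

where

$$\begin{aligned}u_i&=\|X_i\|+2\tau\|K_i\|+\tau\|(A+\hat YB)_i\|,\\v_j&=\|X^j\|+2\tau\|K^j\|+\tau\|(B+\hat Y^*A)_j\|.\end{aligned}$$

Since $\|\hat Y\|\le1$, both $u$ and $v$ have Euclidean norm at most $\|X\|_F+\frac52\tau e\le\xi$.

*Step 3: the cancellation between $H$ and $K$.* By (B.1) and the AM–GM inequality,

$$\|F_i\|^2\|K_i\|_1\le\frac{\lambda n_2u_i^2}{4},\qquad\|G_j\|^2\|K^j\|_1\le\frac{v_j^2}{4\lambda}.$$

Cauchy–Schwarz with weights $|K_{ij}|$ then gives

$$|\langle K,FG^*\rangle|\le\Big(\sum_i\|F_i\|^2\|K_i\|_1\Big)^{1/2}\Big(\sum_j\|G_j\|^2\|K^j\|_1\Big)^{1/2}\le\tfrac14\sqrt{n_2}\,\xi^2.$$

Also, (B.1) gives $\|K_i\|_1\le\sqrt{n_2}\,u_i$ and $\|K^j\|_1\le\sqrt{n_1}\,v_j$. By incoherence and $4\tau e\le\xi$,

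$$|\langle K,AV^*+UB^*\rangle|\le\tau\sqrt{n_2}\,\xi\,(\|A\|_F+\|B\|_F)\le\tfrac58\sqrt{n_2}\,\xi^2.$$

Thus $|\langle H,K\rangle|\le\sqrt{n_2}\,\xi^2$, and

$$\tfrac12e^2\le\|H\|_F^2+\|K\|_F^2=\|X\|_F^2-2\langle H,K\rangle\le3\sqrt{n_2}\,\xi^2.$$

Therefore $e\le\frac52n_2^{1/4}\xi=5n_2^{1/4}\|Z_0\|_F+e/2$, which gives (1.5). ∎

## C Proof of Lemmas 3.1 and 3.2 and Proposition 2.1

**Proof of Lemma 3.1.** The substitution $u=x-y$, $v=x+y$ has $du\,dv=2^d\,dx\,dy$. By (3.1), $\|\Phi_z\|_{L^1}=1$ on the lower edge of the rectangle, and $\|\Phi_z\|_{L^1}\le2^{d/2}$ on the two vertical edges.

On the upper edge $z=t+i/2$, the Gaussian parameters in (3.2) are

$$(t-1)+(1+i)\qquad\text{and}\qquad(2\ell-1-t)+(1-i).$$

The two factors are therefore convolutions of $g_{1+i}$ and $g_{1-i}$ with Gaussian probability measures, possibly degenerate. Direct calculation gives

$$2^dg_{1+i}(x-y)\,g_{1-i}(x+y)=2^{d/2}e^{-\pi|x|^2-\pi|y|^2-2\pi ix\cdot y}.$$

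Hence $\Phi_z$ is an average, over $(p,q)\in\mathbb R^d\times\mathbb R^d$, of the unit products

$$e^{-2\pi ip\cdot q}\Big(2^{d/4}e^{-\pi|x-p|^2+2\pi iq\cdot x}\Big)\Big(2^{d/4}e^{-\pi|y-q|^2+2\pi ip\cdot y}\Big).$$

To damp the vertical edges, define

$$\psi(z)=\big(1+e^{-\pi(z-1)}\big)^{-1}\big(1+e^{-\pi(2\ell-1-z)}\big)^{-1}.$$

Both exponentials have nonnegative real part on the rectangle, so $|\psi|\le1$ there. On each vertical edge one of them has modulus one, so $|\psi|\le2^{-1/2}$. Moreover, $\psi(\ell)=(1+\omega)^{-2}\ge e^{-2\omega}$.

For each $(x,y)$, Cauchy's formula on the boundary of the rectangle gives

$$\Phi_\ell=\frac{\psi(\ell)^{-d}}{2\pi i}\oint\frac{\psi(z)^d\,\Phi_z}{z-\ell}\,dz.$$

Let $\Phi^L$ be the contribution of the upper edge, and $\Phi^S$ that of the other three edges. The contour has length at most $4\ell$, and $|z-\ell|\ge1/2$ on it. The stated bound follows. ∎

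**Proof of Lemma 3.2.** On the half-strip $\operatorname{Re}z\ge0$, $|\operatorname{Im}z|\le\frac12$, define

$$b=b(z)=1+e^{\pi z},\qquad h(z)=\gamma e^{-\pi z}+e^{-3\pi z/2},$$

$$k_z=e^{dh(z)}(b+z)^{d/2}g_{b-i/2},\qquad\Psi_z(x,y)=e^{-2\pi ix\cdot y}k_z(x-y).$$

These are well defined and analytic in $z$, because $\operatorname{Re}b\ge1$.

*Norms of $\Psi_z$.* We have $-2x\cdot y=|x-y|^2-|x|^2-|y|^2$. Up to unitary multiplications, the kernel $e^{-2\pi ix\cdot y}g_w(x-y)$ therefore acts by convolution with

$$e^{i\pi|u|^2}g_w(u)=(1-iw)^{-d/2}g_{w'}(u),\qquad\frac1{w'}=\frac1w-i.$$

Here $\operatorname{Re}w'>0$, so convolution with $g_{w'}$ has norm one. Consequently

$$\|\Psi_z\|_{L^\infty}=e^{d\operatorname{Re}h}\left|\frac{b+z}{b-i/2}\right|^{d/2},\qquad\|\Psi_z\|_{\rm op}=e^{d\operatorname{Re}h}\left|\frac{b+z}{b+i/2}\right|^{d/2}.$$

In particular, for fixed $d$ the kernels are uniformly bounded on the half-strip.

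For $z=t\pm i/2$ we have $b=1\pm ie^{\pi t}$ and $\operatorname{Re}h=-2^{-1/2}e^{-3\pi t/2}$. Using $t^2+2t\le2e^t$,

$$\left|\frac{b+z}{b\pm i/2}\right|^2=1+\frac{t^2+2t}{1+(e^{\pi t}+1/2)^2}\le\exp\big(2e^{-3\pi t/2}\big).$$

Since $1/2<2^{-1/2}$, it follows that

$$\|\Psi_{t-i/2}\|_{L^\infty}\le1,\qquad\|\Psi_{t+i/2}\|_{\rm op}\le1.\tag{C.1}$$

On the left edge, $|h|\le\gamma+1$ and $|b+z|\le5/2$. Together with $\operatorname{Re}b\ge1$ and (3.1), this gives

$$\|k_z\|_{L^2}\le C_0^d,\qquad\|k_z\|_{L^\infty}\le C_0^d\qquad(\operatorname{Re}z=0).\tag{C.2}$$

*The kernels.* Let $\Psi^-$, $\Psi^0$ and $\Psi^+$ be the integrals of $\Psi_z(1+z)^{-2}\,dz$ along the rays $z=t-i/2$, $z=t$ and $z=t+i/2$, for $t\ge0$.

Since $\int_0^\infty(1+t)^{-2}dt=1$, (C.1) proves part 1. By Cauchy's theorem, $\Psi^--\Psi^+$ and $\Psi^--\Psi^0$ are integrals of the same expression over segments of the left edge. By (C.2), both have the form stated in part 2.

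*The pairing.* For any bounded function $k$,

$$\iint e^{-2\pi ix\cdot y}k(x-y)\,\Phi_\ell(x,y)\,dx\,dy=\int k\,g_{\ell+i/2}.$$

By Cauchy–Schwarz, $\big|\iint(\Psi^--\Psi^0)\Phi_\ell\big|\le C_0^d(2\ell)^{-d/4}\le1$. For real $t\ge0$,

$$\iint\Psi_t\Phi_\ell=e^{dh(t)}\left(\frac{b(t)+t}{b(t)+\ell}\right)^{d/2}>0.$$

For $t\in[\ell,\ell+1]$ this is at least $\exp(d\gamma e^{-\pi(\ell+1)})=e^{3\omega d}$. Hence $\iint\Psi^0\Phi_\ell\ge(\ell+2)^{-2}e^{3\omega d}$, which proves part 3. ∎

For the sampling step we use Rudelson's inequality [19]. If $v_1,\dots,v_n$ are independent bounded random vectors in a separable Hilbert space, then

$$\mathbb E\Big\|\sum_iv_iv_i^*\Big\|\le2\Big\|\sum_i\mathbb E\,v_iv_i^*\Big\|+8\log(2n)\,\mathbb E\max_i\|v_i\|^2.\tag{C.3}$$

This form follows by symmetrization and Cauchy–Schwarz from the matrix Khintchine bound [20, Theorem 4.1.1], applied in the span of the $v_i$:

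$$\mathbb E_\pm\Big\|\sum_i\pm v_iv_i^*\Big\|\le\sqrt{2\log(2n)}\,\max_i\|v_i\|\,\Big\|\sum_iv_iv_i^*\Big\|^{1/2}.$$

**Proof of Proposition 2.1.** First let $n_1=n_2=n$. Choose $\ell$, $d$, $\mathcal B$ and the sample points as in Section 3, and set $\eta=\omega/(4\log(18\ell))<\epsilon$. Below, $c>0$ denotes constants that depend only on $\epsilon$, and $C$ denotes absolute constants. From $(18\ell)^d\le n<(18\ell)^{d+2}$ and $C_0\ge18$ we get

$$C_0^d\le n^{\epsilon/2}\le n^{1/8},\qquad\ell^d\ge c\,n^{1-\epsilon/2},\qquad e^{\omega d}\ge c\,n^{4\eta}.\tag{C.4}$$

*Step 1: restriction to the ball.* A ball of radius $\sqrt{\ell d}$ has volume at most $(2\pi e\ell)^{d/2}\le\sqrt n$, so $\mathcal B$ has at least this radius. From (3.2),

$$|\Phi_\ell(x,y)|\le(2/\ell)^de^{-\pi(|x|^2+|y|^2)/\ell}.$$

Splitting the exponent in half shows that the integral of $|\Phi_\ell|$ outside $\mathcal B\times\mathcal B$ is at most $4^de^{-\pi d/2}\le1$. Thus

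$$\operatorname{Re}\iint_{\mathcal B\times\mathcal B}\Psi^-\Phi_\ell\ge(\ell+2)^{-2}e^{3\omega d}-2.\tag{C.5}$$

*Step 2: sampling.* For a kernel $\Theta$, let $[\Theta]$ be the matrix with entries $n^{-1/2}\Theta(x_i,y_j)$. Put

$$Z=[\Phi_\ell],\qquad Y=[\Psi^-],\qquad E=[\Psi^--\Psi^+].$$

Then $\|Y\|_\infty\le n^{-1/2}$. Each pair $(x_i,y_j)$ has density $1/n$ on $\mathcal B\times\mathcal B$, so

$$\mathbb E\|Z\|_F^2\le\ell^{-d},\qquad\mathbb E\|E\|_F^2\le\sqrt n\,C_0^{2d}\le n^{1/2+\epsilon}.\tag{C.6}$$

Likewise $\mathbb E\,n^{-1/2}\|[\Theta]\|_1\le\|\Theta\|_{L^1}$. If $\|f\|_{L^2}=1$, then $\mathbb E\sum_i|f(x_i)|^2\le\sqrt n$, so a unit product $\Theta$ has $\mathbb E\|[\Theta]\|_*\le1$. Lemma 3.1 now gives

$$\mathbb E\Big(\|[\Phi^L]\|_*+n^{-1/2}\|[\Phi^S]\|_1\Big)\le2\ell e^{2\omega d}.\tag{C.7}$$

The mean of $\operatorname{Re}\sum_{i,j}Y_{ij}Z_{ij}$ is the left side of (C.5). Each summand has second moment at most $n^{-3}\ell^{-d}$ and is correlated with at most $2n$ summands. The variance is therefore at most $2\ell^{-d}$.

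*Step 3: the spectral norm.* Apply (C.3) to the vectors $n^{-1/4}\overline{\Psi^+(x_i,\cdot)}\in L^2(\mathcal B)$. The sum of their second moments has norm at most $\|\Psi^+\|_{\rm op}^2\le1$. Since $|\Psi^+(x,y)|\le1+|k(x-y)|$, their squared norms are at most $2+2C_0^{2d}/\sqrt n\le4$. Hence the Gram matrix

$$\mathcal G_{ii'}=n^{-1/2}\int_{\mathcal B}\Psi^+(x_i,y)\overline{\Psi^+(x_{i'},y)}\,dy$$

satisfies $\mathbb E\|\mathcal G\|\le C\log n$.

Given the $x_i$, the columns $w_j$ of $Y-E=[\Psi^+]$ are independent, and their second moments sum to $\mathcal G$. Moreover,

$$\|w_j\|^2\le2+2\zeta_j,\qquad\zeta_j=\frac1n\sum_i|k(x_i-y_j)|^2.$$

Given $y_j$, the variable $\zeta_j$ has mean at most $C_0^{2d}/\sqrt n\le1$ and variance at most $C_0^{4d}/n^{3/2}\le1/n$. Bounding the largest deviation by the root of the sum of squared deviations gives $\mathbb E\max_j\zeta_j\le2$. Applying (C.3) conditionally on the $x_i$ and averaging, we obtain

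$$\mathbb E\|Y-E\|^2\le C\log n.\tag{C.8}$$

*Step 4: a real outcome.* By the inequalities of Markov and Chebyshev, for large $n$ there is an outcome in which the four quantities in (C.6)–(C.8) are at most ten times the bounds on their means, and

$$\operatorname{Re}\sum_{i,j}Y_{ij}Z_{ij}\ge c\,e^{3\omega d}.$$

The left side equals $\langle\operatorname{Re}Y,\operatorname{Re}Z\rangle-\langle\operatorname{Im}Y,\operatorname{Im}Z\rangle$. Replace $(Z,Y,E)$ by $(\operatorname{Re}Z,\operatorname{Re}Y,\operatorname{Re}E)$ or by $(\operatorname{Im}Z,-\operatorname{Im}Y,-\operatorname{Im}E)$, whichever retains at least half of it. None of the norms above increases. By (C.4),

$$\frac{\langle Y,Z\rangle}{\|Z\|_F}\ge c\,n^{1/2-\epsilon/4},\qquad\frac{\langle Y,Z\rangle}{N(Z)}\ge c\,n^{4\eta}.$$

With $Z_\star=Z/\|Z\|_F$, all the claims hold for large $n$, and the two bounds involving $a$ hold with room to spare.

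*Step 5: rectangular matrices.* Carry out the construction with $n=n_2$, and let $s=\lfloor n_1/n_2\rfloor$. For each of the three matrices, stack $s$ copies vertically, divide by $\sqrt s$, and pad with zero rows.

This map preserves inner products and nonzero singular values, and multiplies $\ell_1$ norms by $\sqrt s$. It therefore does not increase $N$. The new $Y$ has entries of modulus at most $(sn_2)^{-1/2}\le\sqrt{2/n_1}$. Dividing $Y$ and $E$ by $\sqrt2$ completes the proof. ∎

## D Proof of Theorem 4.2

Let $\Xi$ be $S_0/\delta$ with its entries clipped to $[-\lambda,\lambda]$, and put $S_1=S_0-\delta\Xi$. Then $\Xi\in\lambda\,\partial\|S_1\|_1$. Incoherence gives $\|P_T(e_ie_j^*)\|_F^2\le2\nu r/n$, and hence

$$\|A\|_\infty\le\lambda\sqrt{2\nu r}\,\|A\|_F\qquad\text{for }A\in T.\tag{D.1}$$

*Step 1: the random event.* With probability at least $1-n^{-10}$,

$$\|\Xi\|\le\tfrac14,\qquad\|\Gamma\|\le\sqrt n,\qquad\|P_TP_\Omega P_T\|\le\tfrac14,$$

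and all entries of $\Xi V$ and $\Xi^*U$ have modulus at most $\lambda\log n$.

To verify this, work first in the Bernoulli model, where $\Xi$ has independent centered entries. The first two bounds follow from (A.2). The operator $P_TP_\Omega P_T$ is a sum of independent positive semidefinite terms of norm at most $2\nu r/n$, with mean $\rho P_T$. By the matrix Chernoff inequality [20, Theorem 5.1.1], the third bound fails with probability at most $n^2(4e\rho)^{n/(8\nu r)}$. By Hoeffding's inequality, the entrywise bounds fail with probability at most $4nr\,e^{-(\log n)^2/2}$. Now condition on $|\Omega|=m$ as in Appendix A.

*Step 2: a certificate.* Let

$$M_0=UV^*-P_T\Xi=UV^*-U(\Xi^*U)^*-(\Xi V)V^*+U(U^*\Xi V)V^*.$$

Then $\|M_0\|_F\le\sqrt r+\sqrt{2r}\,\|\Xi\|\le2\sqrt r$. Each of the four terms has the form $FG^*$ with $\max_i\|F_i\|\max_j\|G_j\|\le\nu r\log n/n$. Schur's inequality states that

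$$\|\Gamma\circ(FG^*)\|\le\|\Gamma\|\max_i\|F_i\|\max_j\|G_j\|.$$

With $\kappa=4\nu r\log n/n$, we therefore have $\|M_0\|_\infty\le\kappa$ and $\|\Gamma\circ M_0\|\le\kappa\sqrt n$. Define

$$M_1=P_{\Omega^c}(P_TP_{\Omega^c}P_T)^{-1}P_T(\Gamma\circ M_0),\qquad M=M_0+\Gamma\circ M_0-M_1,$$

where the inverse is taken on $T$. Then $M$ vanishes on $\Omega$, and $P_TM=M_0$.

Since $\nu r\le n^{1/5}$, we have $\|M_1\|_F\le\frac43\sqrt{2r}\,\kappa\sqrt n=o(1)$, and (D.1) gives $\|M_1\|_\infty=o(\lambda)$. For large $n$, the matrices $M$ and $Y_0=\Xi+M$ thus satisfy

$$P_TY_0=UV^*,\qquad\|P_{T^\perp}Y_0\|\le\tfrac12,\qquad\|M\|_\infty\le\tfrac\lambda2,\qquad\|M\|_F\le3\sqrt r.$$

*Step 3: the error.* For a solution of (1.3), the matrix $\hat Y=(D-\hat L-\hat S)/\delta$ lies in $\partial\|\hat L\|_*\cap\lambda\,\partial\|\hat S\|_1$. Put

$$H=\hat L-L_0,\qquad K'=\hat S-S_1,\qquad\beta=\|P_{T^\perp}H\|_*+\lambda\|P_{\Omega^c}K'\|_1.$$

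The subgradient inequalities at $(\hat L,\hat S)$ and at $(L_0,S_1)$ give

$$\langle\hat Y-Y_0,\,H+K'\rangle\ge\beta/2.$$

We also have

$$H+K'=(Z_0-\delta M)-\delta(\hat Y-Y_0),\qquad\|Z_0-\delta M\|_F\le4\sqrt r\,\delta.$$

With $t=\|\hat Y-Y_0\|_F$, it follows that $\beta/2\le\delta(4\sqrt r\,t-t^2)$. Hence $t\le4\sqrt r$, $\beta\le8r\delta$ and $\|H+K'\|_F\le8\sqrt r\,\delta$.

Finally, let $A=P_TH$. By Step 1 and (D.1),

$$\begin{aligned}\tfrac34\|A\|_F^2&\le\langle P_{\Omega^c}A,A\rangle=\langle P_{\Omega^c}A,\,(H+K')-P_{T^\perp}H-K'\rangle\\&\le\|A\|_F\big(8\sqrt r\,\delta+\sqrt{2\nu r}\,\beta\big).\end{aligned}$$

Thus $\|A\|_F\le26\sqrt\nu\,r^{3/2}\delta$, and $\|H\|_F\le\|A\|_F+\beta\le34\sqrt\nu\,r^{3/2}\delta$. ∎
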